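\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Certificate-Adaptive Global Optimization Method for Non-Convex QCQP Problems and Its Square-Root Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic function with $r$ negative eigenvalues can be minimized to accuracy $\epsilon$ under convex quadratic constraints by solving $O(\epsilon^{-r/2})$ convex subproblems. We give a randomized outer approximation method that always keeps this bound and adapts to the instance. If the instance has a certificate consisting of $O(\epsilon^{-a})$ supporting planes, the method finds and certifies an $\epsilon$-optimal solution with $\epsilon^{-(1+o(1))\sqrt{ar}}$ subproblems in expectation, where $o(1)\to0$ as $r/a\to\infty$. It needs neither the certificate nor its size. For concave problems with constraints of bounded rank, the exponent falls from $r/2$ to $O(\sqrt r)$, whereas branch-and-bound with convex envelopes can require an exponent linear in $r$. Finally, we prove that every algorithm accessing the problem through these subproblems needs $\epsilon^{-(1/2-o(1))\sqrt{ar}}$ of them. The optimal exponent is therefore $\Theta(\sqrt{ar})$.
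\end{abstract}

\section{Introduction}
We study the quadratically constrained quadratic program
$$
({\rm QCQP})\qquad \phi^*=\min_{x\in\X}\ \phi(x),\qquad \phi(x)=x^TQx+q^Tx,
$$
where $\X=\{x\in\R^n: Ax\le b,\ x\ge0,\ x^TQ_ix+q_i^Tx\le d_i,\ i=1,\dots,p\}$ is compact with nonempty interior. The matrices $Q_i$ are positive semidefinite, and the symmetric matrix $Q$ has $r\ge1$ negative eigenvalues. We allow $Q\preceq0$; an additional independent variable with a convex cost makes any such example indefinite. A point $x\in\X$ is $\epsilon$-optimal if $\phi(x)\le\phi^*+\epsilon$.

The problem is NP-hard already for $r=1$ \cite{PV91}. Global methods for small $r$ write $Q=Q_+-C^TC$, with $Q_+\succeq0$ and $C\in\R^{r\times n}$ of rank $r$, and search a box $\HH=\prod_i[\underline y_i,\overline y_i]$ containing $C\X$. Their cost is measured by the number of convex subproblems in $x$, the only operations that involve all $n$ variables. Zhang, Gao, Liu and Huang \cite{ZGLH} proposed the simplicial branch-and-bound algorithm OSSBBA, which solves one such subproblem per iteration. Their main theorem bounds the number of iterations by
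$$
\frac{\prod_{i=1}^r(\overline y_i-\underline y_i)}{\sqrt{r+1}}\Big(\frac{8\sqrt2\,r\bar d}{\epsilon}\Big)^r,
$$
where $\bar d$ is determined by the initial simplex. The better order $\epsilon^{-r/2}$ was obtained by Vavasis \cite{Vav} for linear constraints and by Luo et al.\ \cite{Luo} for QCQP. Recently, Del Pia \cite{DP} gave a polynomial-time approximation algorithm for fixed $r$ in the Turing model, and Pirani \cite{Pir} bounded the iterations of a DC cutting-plane method by packing numbers. To our knowledge, $r/2$ is the best general exponent. For Lipschitz optimization, instance-dependent bounds are expressed through the size of the near-optimal sets \cite{BCG,Zhao}. Bounds of that type remain large when the optimal set has high dimension.

In this paper we use a different measure: the least number $N$ of supporting planes that certify the instance (Definition~\ref{def}). One plane can settle a large part of the optimal set, so $N$ can be very small even when that set is large. The difficulty is to find the useful planes. Using the same subproblem as OSSBBA, we obtain the following results, stated here for fixed $r$ and up to logarithmic factors.
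\begin{itemize}
\item Our algorithm is always correct and never solves more than $O(\epsilon^{-r/2})$ subproblems. If $N=O(\epsilon^{-a})$, it solves $\epsilon^{-e_+(a,r)}$ subproblems in expectation, where
\begin{equation}\label{eplus}
e_+(a,r)=\sqrt{ar}+2a^{3/4}r^{1/4}+2a
\end{equation}
(Theorem~\ref{main} and Corollary~\ref{cor1}). This is less than $r/2$ whenever $r\ge23a$.
\item For strictly concave problems whose constraint matrices have bounded rank, $a$ is bounded independently of $r$ (Theorem~\ref{size}). Some of these problems force an exponent linear in $r$ on branch-and-bound with convex envelopes, including OSSBBA (Theorem~\ref{bb}).
\item For $2a\in\mathbb N$ and $r\ge10a$, no algorithm based on these subproblems has exponent below $\frac12\sqrt{ar}-\frac54a$, even if it knows $a$ and need not certify its answer (Theorem~\ref{lower} and Corollary~\ref{cor2}).
\end{itemize}
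We do not change the worst-case exponent $r/2$ over all instances, and our upper and lower exponents differ asymptotically by a factor of two.

Our way of choosing planes adapts an idea of Patel and Vempala \cite{PaV}, which is related to \cite{APS}. They learn an intersection of $N$ halfspaces in $\R^r$ with margin $\rho$ in time $\exp(O(\sqrt{r\log N\log(1/\rho)}))\,{\rm poly}(N,1/\rho)$. They guess a few points cut off by the same halfspace and then sample from the convex set of consistent halfspaces. We take this step from them. We add its implementation by convex subproblems, an analysis that reuses one guess and gives the leading constant $1$ in \eqref{eplus}, the search for a primal solution, and the lower bound.

Section 2 describes the relaxation and its certificates. Section 3 presents the algorithm and its complexity. Section 4 proves the lower bounds, and Section 5 concludes. Throughout, arithmetic is over the reals and subproblems are solved exactly.

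\section{Relaxation}
The box $\HH$ is given, or is computed once from $2r$ convex programs. We translate it so that $\HH=\prod_i[-h_i,h_i]$ with $h_i>0$. Then
$$
\phi(x)=f_0(x)-\|f(x)\|^2,\qquad f(\X)\subseteq\HH,
$$
where $f_0$ is convex quadratic and $f(x)$ equals $Cx$ minus a constant vector. The subproblem of \cite{ZGLH} is
$$
(\CP_\lambda)\qquad \mu_\lambda=\min_{x\in\X}\{f_0(x)-2\lambda^Tf(x)\},\qquad\lambda\in\R^r .
$$
We fix an optimal solution $x_\lambda$ for each $\lambda$. Solving one such problem is a \emph{call}. Put
$$
\psi(\lambda)=\mu_\lambda+\|\lambda\|^2=\min_{x\in\X}\{\phi(x)+\|f(x)-\lambda\|^2\},
$$
$$
g_\lambda(y)=\mu_\lambda+2\lambda^Ty-\|y\|^2=\psi(\lambda)-\|y-\lambda\|^2,\qquad g_\Lambda=\max_{\lambda\in\Lambda}g_\lambda .
$$
Thus $g_\Lambda$ is the relaxation given by the supporting planes with parameters in $\Lambda$.

Let $\|\lambda\|_\HH=\sum_ih_i|\lambda_i|=\max_{y\in\HH}\lambda^Ty$. We choose $\Gamma\ge\|h\|^2$, assume $0<\epsilon\le\Gamma$, and set
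$$
\B=\{\lambda:\|\lambda\|_\HH\le\Gamma\}\supseteq\HH,\qquad \kappa=\Gamma/\epsilon .
$$
For $\Gamma\ge2r\|h\|^2$, the set $\B$ contains the initial simplex of OSSBBA, and hence every parameter that algorithm uses.

\begin{lemma}\label{basic}
{\rm(i)} For $x\in\X$ and $\lambda\in\R^r$, we have $\phi(x_\lambda)\le\psi(\lambda)$, $\psi(f(x))\le\phi(x)$ and $g_\lambda(f(x))\le\phi(x)$.

{\rm(ii)} For $y\in\HH$, the function $\lambda\mapsto g_\lambda(y)$ is concave, has supergradient $2(y-f(x_\lambda))$, and is $4$-Lipschitz in $\|\cdot\|_\HH$.

{\rm(iii)} If $\lambda\in\B$, $y,y'\in\HH$ and $y-y'\in\theta\HH$ with $\theta\ge0$, then $|g_\lambda(y)-g_\lambda(y')|\le4\Gamma\theta$.

{\rm(iv)} If $\alpha+2\lambda^Tf(x)\le f_0(x)$ on $\X$, then $g_\lambda(y)\ge\alpha+2\lambda^Ty-\|y\|^2$ for all $y$.
\end{lemma}
\begin{proof}
Parts (i) and (iv) follow from the definitions. For (ii), $g_\lambda(y)$ is the minimum over $x\in\X$ of affine functions of $\lambda$ with slopes $2(y-f(x))\in4\HH$. For (iii), $g_\lambda(y)-g_\lambda(y')=(2\lambda-y-y')^T(y-y')$ and $\|2\lambda-y-y'\|_\HH\le4\Gamma$.
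\end{proof}

\begin{definition}\label{def}
A finite set $\Lambda\subset\B$ is a \emph{certificate} if
\begin{equation}\label{cert}
g_\Lambda(y)\ge\min\{\psi(y)-\epsilon/2,\ \phi^*+\epsilon/2\}\qquad\text{for all }y\in\HH .
\end{equation}
We write $N$ for the least size of a certificate.
\end{definition}

In words, at each $y$ the relaxation either rules $y$ out or is confirmed, within $\epsilon/2$, by the feasible point $x_y$. In particular, every minimizer $y$ of $g_\Lambda$ on $\HH$ satisfies $\phi(x_y)-\epsilon/2\le g_\Lambda(y)\le\phi^*$. Remark~\ref{value} explains why a condition on $\min g_\Lambda$ alone would not be enough.

For $t>0$, let $\G(t)$ be the partition of $\HH$ into congruent boxes, called cells, obtained by dividing side $i$ into $\lceil h_i\sqrt{r/t}\rceil$ parts. Every point of a cell $S$ is within $\sqrt t$ of its center $c_S$. By the AM--GM and Cauchy--Schwarz inequalities, $|\G(t)|\le(1+\|h\|/\sqrt t)^r$. We denote the classical bound by
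$$
M_0=|\G(\epsilon)|=\prod_{i=1}^r\Big\lceil\frac{\sqrt r\,(\overline y_i-\underline y_i)}{2\sqrt\epsilon}\Big\rceil .
$$

\begin{theorem}\label{size}
{\rm(a)} Every instance has $N\le|\G(\epsilon/18)|\le5^rM_0$.

{\rm(b)} Suppose that $f_0(x)=\ell(f(x))$ for an affine function $\ell$. Suppose also that $f(\X)$ is a finite intersection of sets $\{y:A_jy\in Y_j\}$, where $A_j\in\R^{s\times r}$, $Y_j\subseteq\R^s$ is closed and convex, and $s\ge2$. Then there is $\Gamma_0$, independent of $\epsilon$, such that $N=O(\epsilon^{-(s-1)/2})$ for all $\Gamma\ge\Gamma_0$.
\end{theorem}
\begin{proof}
(a) The function $\rho=\sqrt{\psi-\phi^*}$ is $1$-Lipschitz, being the minimum of the functions $\lambda\mapsto(\phi(x)-\phi^*+\|f(x)-\lambda\|^2)^{1/2}$. Put $\zeta^2=\epsilon/18$. Given $y\in\HH$, let $\lambda$ be the center of its cell in $\G(\zeta^2)$. If $g_\lambda(y)<\phi^*+\epsilon/2$, then $\rho(\lambda)^2<10\zeta^2$, and so
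$$
\psi(y)-g_\lambda(y)\le(\rho(\lambda)+\zeta)^2-\rho(\lambda)^2+\zeta^2\le(2\sqrt{10}+2)\zeta^2<\epsilon/2 .
$$
Hence the centers form a certificate.

(b) Take an interior point $y^0$ of $f(\X)$. Let $U_j$ be the polar, with respect to $y^0$, of the $j$th set. It is compact and convex, and it lies in the row space of $A_j$. The gauge of $f(\X)$ about $y^0$ is $\gamma(y)=\max_j\max_{u\in U_j}u^T(y-y^0)$.

A compact convex set of dimension at most $s$ is within Hausdorff distance $\eta$ of the convex hull of $O(\eta^{-(s-1)/2})$ of its points \cite{BI}. Thus there is $U\subseteq\bigcup_jU_j$ of size $O(\eta^{-(s-1)/2})$ with $\max_{u\in U}u^T(y-y^0)\ge\gamma(y)-\eta$ on $\HH$.

For $y\in\HH$, the point $y'=y^0+(y-y^0)/\max\{1,\gamma(y)\}$ lies in $f(\X)$, and $\|y-y'\|\le2\|h\|(\gamma(y)-1)_+$. Therefore, for a constant $c_0>0$,
$$
\psi(y)\le\ell(y')+2y^T(y-y')-\|y\|^2\le\ell(y)-\|y\|^2+c_0(\gamma(y)-1)_+ .
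$$
The affine functions $\ell(y)$ and $\ell(y)+c_0(u^T(y-y^0)-1)$, $u\in U$, are at most $\ell$ on $f(\X)$. Let $\Lambda$ consist of their slopes divided by two; these are bounded independently of $\eta$. Lemma~\ref{basic}(iv) gives $g_\Lambda\ge\psi-c_0\eta$ on $\HH$. Take $\eta=\epsilon/(2c_0)$.
\end{proof}

\begin{remark}
Part (b) covers every QCQP with $Q\prec0$ and $\operatorname{rank}Q_i\le s-1$ for all $i$. It also covers block-angular problems with arbitrarily many variables $x=(y,w_1,w_2,\dots)$, in which the objective is a strictly concave function of $y$ and the $j$th group of constraints involves only $A_jy$ and $w_j$. The structure need not be known. Nor need $\Gamma_0$: for small $\epsilon$ one can take $\Gamma=\|h\|^2\ln(1/\epsilon)$, which changes only logarithmic factors below.
\end{remark}

\section{Algorithm}
We use the constants
$$
\xi=\epsilon/8,\qquad J=128\kappa,\qquad V=r\ln J,\qquad H=\lceil3V\rceil,
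$$
so that $8\Gamma/J=\xi/2$. At all times, $UB$ is the least value $\phi(x_\lambda)$ among the calls made so far. We need three classical facts.
\begin{itemize}
\item[(F1)] Let $G$ be concave on the unit $\ell_1$-ball of $\R^r$. With $O(r^2\log(2r/\eta))$ evaluations of $G$ and a supergradient, the ellipsoid method finds a point whose value is within $\eta(\max G-\min G)$ of the maximum \cite{NY}.
\item[(F2)] Let a convex body $W$, given by a separation oracle, lie in the unit ball and contain a known ball of radius $\rho$. One can draw a point of $W$ whose law is within total variation distance $\eta$ of uniform, using ${\rm poly}(r,\log(1/\rho),\log(1/\eta))$ oracle queries and operations. This is ellipsoidal rounding \cite{GLS} followed by hit-and-run \cite{LV}.
\item[(F3)] A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume \cite{Gru}.
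\end{itemize}
A diagonal scaling turns $\B$ into the unit $\ell_1$-ball, and we apply (F1) and (F2) in those coordinates.

\subsection{Selection of supporting planes}
Fix a level $\tau\in\R$. For a tuple $T=(y^1,\dots,y^k)$ of points of $\HH$, define $G_T(\lambda)=\min_jg_\lambda(y^j)$ and the convex sets
$$
W_0=\B,\qquad W_i=\{\lambda\in\B:g_\lambda(y^j)\ge\tau\ \text{for } j\le i\}.
$$
By Lemma~\ref{basic}(ii), one call evaluates $G_T$ and a supergradient, and one call solves the separation problem for a nonempty $W_i$. The range of $G_T$ on $\B$ has length at most $8\Gamma$. So (F1) with $\eta=1/J$ gives $\hat\lambda\in\B$ with $G_T(\hat\lambda)\ge\max_\B G_T-\xi/2$.

We \emph{accept} $T$ if $G_T(\hat\lambda)\ge\tau+\xi/2$. Every tuple with $\max_\B G_T\ge\tau+\xi$ is accepted. For an accepted tuple, Lemma~\ref{basic}(ii) gives $\hat\lambda+(\B-\hat\lambda)/J\subseteq W_k$. Hence
\begin{equation}\label{volume}
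\vol W_k\ge J^{-r}\vol\B,
\end{equation}
and (F2) applies to every $W_i$ with $\rho=1/(J\sqrt r)$.

Given an integer $\nu\ge1$, which is a guess for $N$, put
$$
z=\sqrt{\frac V{\ln(2\nu)}},\quad k_0=\lceil z\rceil,\quad k_1=\lceil\sqrt z\rceil,\quad k=k_0+k_1-1,\quad L=\lceil J^{r/k_0}\rceil,\quad\beta=\frac{(2\nu)^{-k/k_1}}{2k}.
$$
For a finitely supported distribution $\mathcal D$ on $\HH$, the \emph{selection rule} is as follows.

i) Draw $y$ from $\mathcal D$ and solve $\CP_y$.

ii) Draw up to $(2\nu)^k$ independent tuples from $\mathcal D^k$, stopping at the first accepted one. If there is none, return $\Lambda'=\emptyset$.

iii) For each $i=0,\dots,k-1$, draw $L$ independent points from $W_i$ by (F2) with $\eta=1/(2L)$, and solve $\CP_\lambda$ at each. Return the set $\Lambda'$ of these points.

\begin{lemma}\label{select}
Suppose that some $\lambda^*\in\B$ satisfies $\Pr_{y\sim\mathcal D}[g_{\lambda^*}(y)\ge\tau+\xi]\ge1/(2\nu)$. If $y\sim\mathcal D$ is independent of the selection rule, then with probability at least $\beta/12$ some $\lambda\in\Lambda'$ has $g_\lambda(y)\ge\tau$.
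\end{lemma}
\begin{proof}
A tuple from $\mathcal D^k$ is accepted with probability $p_*\ge(2\nu)^{-k}$, since it suffices that $g_{\lambda^*}\ge\tau+\xi$ at all its points. So ii) finds an accepted tuple with probability at least $1-1/e>1/2$. The law of that tuple is $\mathcal D^k$ conditioned on acceptance.

Call index $i$ of a tuple \emph{mild} if $\vol W_i\ge\vol W_{i-1}/L$. Since $L^{k_0}\ge J^r$, inequality \eqref{volume} shows that an accepted tuple has fewer than $k_0$ indices that are not mild. It therefore has at least $k_1$ mild indices.

Under the unconditioned law $\mathcal D^k$, let $\pi_i$ be the probability that $i$ is mild given $y^1,\dots,y^{i-1}$. Let $F_i$ be the event that $i$ is mild and $\pi_i\le\beta$. This event is determined by $y^1,\dots,y^i$, and $\Pr[F_i\mid y^1,\dots,y^{i-1}]\le\beta$. Hence the probability that at least $k_1$ of the events $F_i$ occur is at most
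$$
\binom k{k_1}\beta^{k_1}\le(k\beta)^{k_1}=2^{-k_1}(2\nu)^{-k}\le p_*/2 .
$$
For an accepted tuple with all $\pi_i\le\beta$, at least $k_1$ of these events do occur. So, conditioned on acceptance, with probability at least $1/2$ some $i$ has $\pi_i>\beta$.

Fix such a tuple and such an $i$. With probability $\pi_i>\beta$ over $y$, the set $\{\lambda\in W_{i-1}:g_\lambda(y)\ge\tau\}$ has relative volume at least $1/L$ in $W_{i-1}$. Each sample from $W_{i-1}$ then lies in it with probability at least $1/(2L)$. One of the $L$ samples does so with probability at least $1-e^{-1/2}>1/3$. The product of the four bounds is $\beta/12$.
\end{proof}

\subsection{Deletion of cells}
The procedure ${\rm TEST}(\tau,\nu)$ tries to prove a lower bound close to $\tau$. Each cell $S\in\G(\xi)$ carries a convex set $K_S$, initially equal to $S$. The cell is \emph{active} while $\vol K_S\ge J^{-r}\vol S$. The centroid $y_S$ of $K_S$ is its \emph{witness}.

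In one \emph{round}, we apply the selection rule, with $\mathcal D$ the law of the witness of a uniformly random active cell. An active cell $S$ is \emph{hit} if $g_\lambda(y_S)\ge\tau$ for some $\lambda\in\Lambda'$. In that case we pick one such $\lambda$ and set
\begin{equation}\label{update}
K_S:=\{y\in K_S:\ g_\lambda(y)+\|y-c_S\|^2<\tau\}.
\end{equation}
The test \emph{passes} as soon as no cell is active. It \emph{fails} if this has not happened after $\lceil16H^2/\beta\rceil$ rounds.

\begin{lemma}\label{sound}
Each cell is hit at most $H$ times. If the test passes, then $\phi^*\ge\tau-2\xi$.
\end{lemma}
\begin{proof}
The function in \eqref{update} is affine in $y$, and it is at least $\tau$ at the centroid. By (F3), a hit multiplies the volume of $K_S$ by at most $1-1/e<e^{-1/3}$. After $H$ hits the cell is inactive.

Suppose that $\phi^*<\tau-2\xi$. Let $x^*$ be optimal and let $S$ contain $y^*=f(x^*)$. For $y\in y^*+(S-y^*)/J$ and $\lambda\in\B$, Lemma~\ref{basic}(i) and (iii) give
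$$
g_\lambda(y)+\|y-c_S\|^2\le\phi^*+8\Gamma/J+\xi<\tau .
$$
So $K_S$ always contains this set of volume $J^{-r}\vol S$, and $S$ stays active.
\end{proof}

\begin{lemma}\label{complete}
Let $\Lambda\subset\B$ have at most $\nu$ elements, and let $\upsilon\in[-\infty,\infty)$. Suppose that every $y\in\HH$ satisfies $g_\Lambda(y)\ge\tau+\xi$ or $\psi(y)\le\upsilon$. Then, with probability at least $1-J^{-2r}$, the test passes or ends with $UB\le\upsilon$.
\end{lemma}
\begin{proof}
Define an integer $X$ as follows. If $UB\le\upsilon$, put $X=0$. Otherwise let $X$ be the sum, over active cells, of $H$ minus the number of hits of the cell. Each summand lies between $1$ and $H$, and $X$ never increases. Initially $X\le H(1+\sqrt{8\kappa})^r\le J^{2r}$.

Consider a round that starts with $X>0$. If at least half of the witnesses satisfy $\psi\le\upsilon$, then step i) of the selection rule makes $X=0$ with probability at least $1/2$, by Lemma~\ref{basic}(i). Otherwise, some $\lambda^*\in\Lambda$ has $g_{\lambda^*}\ge\tau+\xi$ on a fraction at least $1/(2\nu)$ of the witnesses. There are at least $X/H$ active cells, so by Lemma~\ref{select} the expected number of hits is at least $\beta X/(12H)$. Each hit lowers $X$ by at least one.

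In both cases the expected new value is at most $(1-\beta/(12H))X$. At the end of the test,
$$
\Pr[X>0]\le\mathbb EX\le J^{2r}e^{-4H/3}\le J^{-2r}.\qedhere
$$
\end{proof}

\subsection{Certificate-adaptive outer approximation algorithm}
\noindent\textbf{Algorithm} (CAOA)

\noindent\textbf{Step 0 (Initialization).} Solve $\CP_0$. Set $LB:=\psi(0)-\Gamma$ and $\nu:=1$.

\noindent\textbf{Step 1 (Termination).} If $UB-LB\le\epsilon$, output the best point found and stop.

\noindent\textbf{Step 2 (Bisection of the level).} Set $\tau_-:=\psi(0)-\Gamma$ and $\tau_+:=\psi(0)$. While $\tau_+-\tau_->\xi$, run ${\rm TEST}(\tau,\nu)$ with $\tau=(\tau_-+\tau_+)/2$. Set $\tau_-:=\tau$ if it passes and $\tau_+:=\tau$ if it fails.

\noindent\textbf{Step 3 (Update).} Set $LB:=\max\{LB,\tau_--2\xi\}$ and $\nu:=2\nu$. Return to Step 1.

\noindent\textbf{Safeguard.} After each call made in the steps above, solve $\CP_{c_S}$ for the next cell $S$ of $\G(\epsilon)$. When all these cells have been used, output the best point found and stop.

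\medskip
To state the complexity, define the increasing function
$$
\Phi(w)=(V\ln w)^{1/2}+2V^{1/4}(\ln w)^{3/4}+2\ln w,\qquad w\ge1 .
$$

\begin{theorem}\label{main}
{\rm CAOA} always returns an $\epsilon$-optimal solution of {\rm QCQP}, after at most $2M_0$ calls. There is an absolute constant $c$ such that the number of calls is at most
\begin{equation}\label{bound}
V^c\exp\Phi(4N),\qquad V=r\ln(128\Gamma/\epsilon),
\end{equation}
both in expectation and with probability at least $1-J^{-r}$.
\end{theorem}
\begin{proof}
Let $x^*$ be optimal. We have $\phi^*\ge g_0(f(x^*))\ge\psi(0)-\Gamma$. Together with Lemma~\ref{sound}, this shows that $LB\le\phi^*$ and $\tau_-\le\phi^*+2\xi$ at all times. So the output in Step 1 is correct. If the safeguard stops the algorithm, then for the cell $S$ containing $f(x^*)$ we have $UB\le\psi(c_S)\le\phi^*+\epsilon$. Every round makes a call, so the algorithm stops, after at most $2M_0$ calls.

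Now consider the first execution of Step 2 with $\nu\ge N$, if the algorithm reaches it, and let $\Lambda$ be a certificate of size $N$. Let $\tau\le\phi^*+3\xi$. If $g_\Lambda(y)<\tau+\xi$, then $g_\Lambda(y)<\phi^*+\epsilon/2$, so \eqref{cert} gives $\psi(y)\le\tau+5\xi$. Thus Lemma~\ref{complete} applies with $\upsilon=\tau+5\xi$, conditionally on the past.

Step 2 runs $\lceil\log_2(8\kappa)\rceil\le J$ tests. With probability at least $1-J^{-r}$, every failed test with $\tau\le\phi^*+3\xi$ therefore ends with $UB\le\tau+5\xi$. At the end of Step 2 we have $\tau_+\le\tau_-+\xi\le\phi^*+3\xi$. Either $\tau_+=\psi(0)\ge UB$, or a test failed at $\tau_+$. In both cases, after Step 3,
$$
UB\le\tau_++5\xi\le\tau_-+6\xi\le LB+\epsilon,
$$
and the algorithm stops.

It remains to count calls. By (F1) and (F2), one round makes $V^{O(1)}((2\nu)^k+L)$ calls, and one test has $V^{O(1)}(2\nu)^{k/k_1}$ rounds. The parameters satisfy
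$$
k\le z+\sqrt z+1,\qquad k/k_1\le1+\sqrt z,\qquad L\le2J^{r/z}=2(2\nu)^z .
$$
So one execution of Step 2 makes at most
$$
V^{O(1)}(2\nu)^{z+2\sqrt z+2}=V^{O(1)}\exp\Phi(2\nu)
$$
calls. All guesses up to the one considered satisfy $\nu<2N$. There are $O(V)$ of them, since $N\le J^r$ by Theorem~\ref{size}(a). The safeguard doubles the count. This proves the bound with probability $1-J^{-r}$. The remaining event adds at most $2M_0J^{-r}\le2$ to the expectation.
\end{proof}

Below, $\widetilde O$ hides powers of $\ln J$ and constants depending on $r$ and on the other fixed parameters.

\begin{corollary}\label{cor1}
Fix $r$ and $a>0$. On instances with $N=O(\kappa^a)$, {\rm CAOA} makes $\widetilde O(\kappa^{e_+(a,r)})$ calls in expectation. In particular, for each problem in Theorem~\ref{size}{\rm(b)}, the exponent of $1/\epsilon$ is at most $e_+((s-1)/2,r)$, which is $O(\sqrt r)$ for fixed $s$.
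\end{corollary}
\begin{proof}
Substituting $\ln(4N)\le a\ln J+O(1)$ gives $\Phi(4N)\le e_+(a,r)\ln J+O(1)$.
\end{proof}

\begin{remark}
Let $T_n$ bound the time of one call, and let $M$ be the number of calls. For fixed $r$, the total time is $\widetilde O(M(T_n+M_0))$. Indeed, each sampled plane is compared with at most $|\G(\xi)|\le3^rM_0$ witnesses, and each witness is the centroid of a polytope with at most $2r+H$ facets. The classical time bound is $O(M_0T_n)$. So fewer calls give a better total bound when $T_n$ and $M_0$ are both large compared with $M$, but not when the subproblems are cheap.
\end{remark}

\begin{remark}\label{value}
For the lower bound $LB$ alone, \eqref{cert} is not needed. Let $\Lambda\subset\B$ be any finite nonempty set, for instance the parameters generated by a run of OSSBBA. Lemma~\ref{complete} with $\upsilon=-\infty$ applies to every $\tau\le\min_\HH g_\Lambda-\xi$. Hence, with probability $1-J^{-r}$, within $V^c\exp\Phi(4|\Lambda|)$ calls CAOA stops or reaches $LB\ge\min_\HH g_\Lambda-\epsilon/2$.

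For finding a solution, a condition on $\min_\HH g_\Lambda$ does not suffice. Take $\HH=[-1,1]^r$, $\phi=-\|x\|^2$ and $\epsilon=1/2$. Let $\X$ be the convex hull of the edge midpoints of $\HH$ and one random vertex. Then $\min_\HH g_0=\phi^*$. However, a linear function is smaller than at all edge midpoints at no more than one vertex. So $\Omega(2^r)$ calls are needed to find the optimal vertex.
\end{remark}

\section{Lower bounds}
In the examples below we omit the translation that makes $x\ge0$.

\subsection{Branch-and-bound with convex envelopes}
The following is an instance of the cluster effect \cite{DK}. It shows that the gain in Corollary~\ref{cor1} cannot be obtained by a better branching rule.

\begin{theorem}\label{bb}
Let $s\ge2$ divide $r$. Let $\X$ be the product of $r/s$ unit balls in $\R^s$, and let $\phi(x)=-\|x\|^2$. Suppose that $\X$ is covered by simplices or boxes $S$, and that on each $S$ the convex envelope of $\phi$ over $S$ is at least $\phi^*-\epsilon$ throughout $S\cap\X$. Then the cover has $\Omega(\epsilon^{-(r-r/s)/2})$ members.
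\end{theorem}
\begin{proof}
Let $x\in S$ be optimal. The envelope at $x$ equals $-\sum_jw_j\|v^j\|^2$ for some convex combination $x=\sum_jw_jv^j$ of the vertices of $S$. Hence
$$
\sum_jw_j\|v^j-x\|^2=\sum_jw_j\|v^j\|^2-\|x\|^2\le\epsilon .
$$
So every optimal point is within $\sqrt\epsilon$ of a vertex. The optimal set is a product of spheres of total dimension $r-r/s$, and each $S$ has at most $2^r$ vertices.
\end{proof}

The final partition of OSSBBA is such a cover, and these problems satisfy Theorem~\ref{size}(b). For $s=2$, OSSBBA thus needs exponent at least $r/4$. The exponent of CAOA is at most $\sqrt{r/2}+(2r)^{1/4}+1$, which is smaller for $r\ge32$.

\subsection{Algorithms based on convex subproblems}
We now use the oracle model of \cite{NY}. A randomized algorithm knows $\phi$, $\HH$, $\Gamma$ and $\epsilon$, and it learns about $\X$ only through calls. Its other computation is unrestricted, and the oracle breaks ties. In our examples $f_0$ is linear and $f(x)=x$. We allow a call to minimize any linear function over $\X$, which includes $\CP_\lambda$ for every $\lambda\in\R^r$.

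\begin{theorem}\label{lower}
Let $s\ge1$ and $m\ge2$ be integers, and put $D=ms$. Let $r\ge sm(m+3)/2$ and $\kappa\ge128D^4$. There is a random {\rm QCQP} with $r$ negative eigenvalues, with $\phi,\HH,\Gamma,\epsilon$ fixed and $\Gamma/\epsilon=\kappa$, such that:

{\rm(a)} every realization has $N\le m(64\kappa)^{s/2}$;

{\rm(b)} any algorithm outputs an $\epsilon$-optimal solution within $M$ calls with probability at most $3(M+1)\varrho$, where $\varrho=(128D^4/\kappa)^{D/4}$.
\end{theorem}

The construction hides both an optimal point and an orthonormal basis. The certificate consists of the usual linear cuts for the lifted constraint $Z\succeq vv^T$ \cite{SF}, taken along the hidden basis. We begin with the notation and the main estimate.

Put $\Gamma=4D^2$ and $\epsilon=\Gamma/\kappa$. Then $\epsilon\le1/(32D^2)$ and $\varrho=(32D^2\epsilon)^{D/4}$. Let $\mathbb S$ be the space of symmetric block-diagonal $D\times D$ matrices with $s$ blocks of order $m$, with inner product $\langle R,Z\rangle=\tr(RZ)$. For $v\in\R^D$, let $[v]\in\mathbb S$ be the block-diagonal part of $vv^T$. Thus $\langle R,[v]\rangle=v^TRv$ for $R\in\mathbb S$.

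Draw $v^*$ uniformly from the unit ball of $\R^D$. Independently for each block $l$, draw a uniformly random orthonormal basis $u_{l1},\dots,u_{lm}$ of that block, regarded as vectors in $\R^D$. The projectors $P_i=\sum_{l=1}^su_{li}u_{li}^T$ have rank $s$ and sum to $I$.

Say that $E\in\mathbb S$ \emph{survives} if $\langle P_i,E\rangle\ge0$ for all $i$. Let $\mathcal E$ be the set of $E\in\mathbb S$ of spectral norm at most $1$ that survive with probability at least $1-\varrho$. It is compact by Fatou's lemma, and it contains every $E\in\mathbb S$ with $0\preceq E\preceq I$. Define
$$
\mathcal Z=\{(v,[v]+E):\|v\|\le1,\ E\in\mathcal E\},\qquad z^*=(v^*,[v^*]-\epsilon I).
$$
The set $\mathcal Z$ is not random. A point of $\mathcal Z$ survives if its matrix $E$ does.

\begin{lemma}\label{hide}
Every nonzero linear function $c(v,Z)=w^Tv+\langle R,Z\rangle$, with $R\in\mathbb S$, satisfies
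$$\Pr[c(z^*)\le\min\nolimits_{\mathcal Z}c]\le\varrho .$$
\end{lemma}
\begin{proof}
Let $\chi(v)=w^Tv+v^TRv$, and let $\chi_0$ be its minimum on the unit ball. The event in question is
\begin{equation}\label{event}
\chi(v^*)-\chi_0\le\min_{E\in\mathcal E}\langle R,E+\epsilon I\rangle .
\end{equation}
Since $0\in\mathcal E$, the right side is at most $\epsilon\tr R$. If $R\preceq0$, the event forces $\chi(v^*)=\chi_0$, which has probability zero because $\chi$ is a nonconstant polynomial.

Otherwise, scale $c$ so that the positive eigenvalues of $R$ sum to one. Let $\sigma_1,\dots,\sigma_D$ be the eigenvalues of $R$. Let $\tilde R\in\mathbb S$ have the same eigenvectors and the eigenvalues $\max\{\sigma_j,\epsilon\}$, and put $\Delta=\det\tilde R$. We give one estimate for large $\Delta$ and one for small $\Delta$.

First, \eqref{event} implies that $v^*$ lies in $F=\{v:\|v\|\le1,\ \chi(v)\le\chi_0+\epsilon\}$. For $v,v'\in F$,
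$$
(v-v')^TR(v-v')=2\chi(v)+2\chi(v')-4\chi((v+v')/2)\le4\epsilon .
$$
Let $\mathcal L$ be the span of the eigenvectors with $\sigma_j>\epsilon$, and let $d=\dim\mathcal L$. Each section of $F$ parallel to $\mathcal L$ lies in an ellipsoid with semi-axes $2\sqrt{\epsilon/\sigma_j}$. The volumes $\omega_j$ of unit balls satisfy $\omega_d\omega_{D-d}\le2^{D/2}\omega_D$, because a product of two unit balls lies in a ball of radius $\sqrt2$. By Fubini's theorem, \eqref{event} has probability at most
$$
2^{D/2}\prod_{\sigma_j>\epsilon}2\sqrt{\epsilon/\sigma_j}\ \le\ (8\epsilon)^{D/2}\Delta^{-1/2}=:p_1 .
$$

Second, consider $E=\epsilon(\tilde R^{-1}-(D+2)I)$. Its spectral norm is at most $1$, and
$$
\langle R,E+\epsilon I\rangle=\epsilon\sum_j\sigma_j\Big(\frac1{\max\{\sigma_j,\epsilon\}}-D-1\Big)\le-\epsilon .
$$
Indeed, the terms with $\sigma_j\le0$ are nonpositive, and the others sum to at most $D-(D+1)$. So \eqref{event} is impossible if $E\in\mathcal E$.

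If $E$ does not survive, then for some $i$ we have $\sum_lu_{li}^T\tilde R^{-1}u_{li}<(D+2)s\le D^2$, and hence every summand is below $D^2$. Let $\tilde R_l$ be the $l$th block of $\tilde R$. The part of the unit ball of $\R^m$ formed by the directions $u$ with $u^T\tilde R_l^{-1}u<D^2$ lies in an ellipsoid of volume $\omega_mD^m(\det\tilde R_l)^{1/2}$. By independence of the blocks and a union bound over $i$, the probability that $E$ does not survive is at most
$$
p_2:=mD^D\Delta^{1/2}.
$$
Finally, $p_1p_2=m(8D^2\epsilon)^{D/2}\le\varrho^2$, since $m\le2^D$. So either $p_1\le\varrho$, or $p_2\le\varrho$ and $E\in\mathcal E$. The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{The instance.} There is a finite set $\mathcal Z'\subset\mathcal Z$ such that
\begin{equation}\label{finite}
\Pr[c(z^*)\le\min\nolimits_{\mathcal Z'}c]\le2\varrho\qquad\text{for all linear }c\ne0 .
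\end{equation}
Otherwise, take finite $1/j$-nets of $\mathcal Z$ and linear functions $c_j$ of unit norm that violate \eqref{finite} for them. Pass to a subsequence with $c_j\to c$. If infinitely many of the corresponding events occur, then $c(z^*)\le\min_{\mathcal Z}c$. The reverse Fatou lemma then contradicts Lemma~\ref{hide}.

Adding points preserves \eqref{finite}. We add finitely many points with $0\preceq E\preceq I$ whose convex hull has nonempty interior. These points always survive.

The pairs $(v,Z)$ form a space of dimension $r_0=sm(m+3)/2$, where $Z$ is listed by its block entries on and above the diagonal. Use the variables $x=(v,\eta Z,\eta\bar v)\in\R^r$, with $\bar v\in\R^{r-r_0}$ and $\eta>0$. Let $\HH$ be the box $|v_j|\le1$, $|Z_{jj'}|\le2$, $|\bar v_j|\le1$. Choose $\eta$ so small that
\begin{equation}\label{thin}
\|x-x'\|^2\le\|v-v'\|^2+\epsilon/8\qquad\text{for all }x,x'\in\HH .
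\end{equation}
In particular $\|h\|^2\le D+1\le\Gamma$. Let $\X\subseteq\HH$ be the polytope on which $\bar v\in[-1,1]^{r-r_0}$ and $(v,Z)$ lies in the convex hull of $z^*$ and the surviving points of $\mathcal Z'$. Put
$$
f_0(x)=\tr Z,\qquad f(x)=x,\qquad\phi(x)=\tr Z-\|x\|^2 .
$$
The point $x^\circ$ given by $z^*$ and $\bar v=0$ has $\phi(x^\circ)\le-D\epsilon$. Hence, on $\HH$,
\begin{equation}\label{upper}
\phi^*\le-D\epsilon,\qquad\psi(x)\le-D\epsilon+\|v-v^*\|^2+\epsilon/8 .
\end{equation}

\emph{Proof of {\rm(a)}.} For $1\le i\le m$ and $b$ in the range of $P_i$, define the affine function
$$
\ell_{i,b}(x)=\langle P_i,Z\rangle-2b^Tv+\|b\|^2-\min\{0,\|b-P_iv^*\|^2-s\epsilon\}.
$$
When $Z=[v]+E$, the first three terms sum to $\|P_iv-b\|^2+\langle P_i,E\rangle$. So $\ell_{i,b}$ is nonnegative at the surviving points and at $z^*$, and therefore on $\X$. Thus $f_0-m\ell_{i,b}$ is an affine minorant of $f_0$ on $\X$. Let $2\lambda_{i,b}$ be its slope.

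Put $\zeta=\sqrt{\epsilon/(8D)}$. For $v\in[-1,1]^D$, let $b_i(v)=P_iv^*+\sum_lt_{li}u_{li}$, where $t_{li}$ is $u_{li}^T(v-v^*)$ rounded away from zero to a multiple of $\zeta$. Then
\begin{equation}\label{round}
\sum_i\|b_i(v)-P_iv\|^2\le\epsilon/8,\qquad\|b_i(v)-P_iv^*\|\ge\|P_i(v-v^*)\| .
\end{equation}
Let $\Lambda$ be the set of all $\lambda_{i,b_i(v)}$. Since $|u_{li}^T(v-v^*)|\le2\sqrt m$, each $t_{li}$ takes at most $4\sqrt m/\zeta+3\le8\sqrt\kappa$ values. Hence $|\Lambda|\le m(64\kappa)^{s/2}$.

Each $b$ used here has $|u_{li}^Tb|\le2\sqrt m$ for all $l$. So on $\HH$, each of $|\tr Z|$, $|\langle P_i,Z\rangle|$ and $|b^Tv|$ is at most $2D$. This gives $2\|\lambda_{i,b}\|_\HH\le2D+6mD\le2\Gamma$, that is, $\Lambda\subset\B$.

Now let $x\in\HH$ and write $b_i=b_i(v)$. Apply Lemma~\ref{basic}(iv), bound the maximum over $i$ from below by the average, and use \eqref{thin} and \eqref{round}:
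\begin{align*}
g_\Lambda(x)&\ge\tr Z-\sum_i\ell_{i,b_i}(x)-\|v\|^2-\epsilon/8\\
&=-\sum_i\|P_iv-b_i\|^2+\sum_i\min\{0,\|b_i-P_iv^*\|^2-s\epsilon\}-\epsilon/8\\
&\ge-D\epsilon+\sum_i\min\{s\epsilon,\|P_i(v-v^*)\|^2\}-\epsilon/4\\
&\ge-D\epsilon+\min\{\epsilon,\|v-v^*\|^2\}-\epsilon/4 .
\end{align*}
By \eqref{upper}, the last expression is at least $\min\{\phi^*+3\epsilon/4,\ \psi(x)-3\epsilon/8\}$. So $\Lambda$ is a certificate.

\emph{Proof of {\rm(b)}.} If the algorithm outputs $\hat x$, let it make one further call, namely $\CP_{\hat x}$. When $\hat x$ is $\epsilon$-optimal, so is the answer to this call, by Lemma~\ref{basic}(i). It therefore suffices to bound the probability that one of $M+1$ answers is $\epsilon$-optimal.

For each linear function, let the \emph{reference answer} be its lexicographically smallest minimizer subject to $(v,Z)\in\mathcal Z'$ and $\bar v\in[-1,1]^{r-r_0}$. The oracle returns the reference answer whenever that point survives and is optimal over $\X$. For a fixed linear function, this fails with probability at most $\varrho+2\varrho$, by the definition of $\mathcal E$ and by \eqref{finite}. (If the function does not depend on $(v,Z)$, only survival is needed.)

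Fix the random bits of the algorithm and run it on the reference answers for at most $M+1$ calls. These calls do not depend on $v^*$ or on the bases. With probability at least $1-3(M+1)\varrho$, the real run coincides with this run and all its answers survive. A surviving point has $\tr E=\sum_i\langle P_i,E\rangle\ge0$. By \eqref{thin} and \eqref{upper}, its value is at least $-\epsilon/8>\phi^*+\epsilon$. So none of these answers is $\epsilon$-optimal. Averaging over the random bits completes the proof.
\end{proof}

Let $e(a,r)$ be the infimum of the numbers $\alpha$ with the following property. For every constant $c$, some algorithm finds an $\epsilon$-optimal solution with probability at least $1/2$, using $O(\kappa^\alpha)$ expected calls, on every instance with $r$ negative eigenvalues and $N\le c\kappa^a$.

\begin{corollary}\label{cor2}
If $2a$ is a positive integer and $r\ge10a$, then
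$$
\tfrac12\sqrt{ar}-\tfrac54a\ \le\ e(a,r)\ \le\ \sqrt{ar}+2a^{3/4}r^{1/4}+2a .
$$
Moreover, $\frac29\sqrt{ar}\le e(a,r)\le3\sqrt{ar}$ throughout this range.
\end{corollary}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor1} and $a/r\le1/10$. For the lower bounds, take $s=2a$, and let $m\ge2$ be the largest integer with $am(m+3)\le r$. Then $m+5/2>\sqrt{r/a}$, and hence also $m>\frac49\sqrt{r/a}$. By Theorem~\ref{lower}, an algorithm that succeeds with probability $1/2$ makes more than $M$ calls with probability at least $1/2-3(M+1)\varrho$. Its expected number of calls is therefore $\Omega(1/\varrho)=\Omega(\kappa^{am/2})$ as $\kappa\to\infty$.
\end{proof}

\section{Conclusions}
We have replaced the uniform iteration bound for QCQP with $r$ negative eigenvalues by a bound in terms of the smallest certificate of the instance. With certificates of size $\epsilon^{-a}$, the optimal number of convex subproblems is $\epsilon^{-\Theta(\sqrt{ar})}$ in the range of Corollary~\ref{cor2}. CAOA attains this without knowing $a$ and keeps the worst-case bound $O(\epsilon^{-r/2})$. Three questions remain open: the leading constant of the exponent, which lies between $1/2$ and $1$; the optimal exponent for $a<1/2$; and whether a deterministic method can match Theorem~\ref{main}.

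\begin{thebibliography}{99}
\bibitem{APS} Alman, J., Patel, S., Servedio, R.A.: Learning functions of halfspaces. arXiv:2603.08700 (2026)
\bibitem{BCG} Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977 (2021)
\bibitem{BI} Bronshteyn, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. 16, 852--853 (1975)
\bibitem{DP} Del Pia, A.: Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026)
\bibitem{DK} Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Glob. Optim. 5, 253--265 (1994)
\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{Gru} Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. 10, 1257--1261 (1960)
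\bibitem{LV} Lov\'asz, L., Vempala, S.: Hit-and-run from a corner. SIAM J. Comput. 35, 985--1005 (2006)
\bibitem{Luo} Luo, H., Bai, X., Lim, G., Peng, J.: New global algorithms for quadratic programming with a few negative eigenvalues based on alternative direction method and convex relaxation. Math. Program. Comput. 11, 119--171 (2019)
\bibitem{NY} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{PV91} Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Glob. Optim. 1, 15--22 (1991)
\bibitem{PaV} Patel, S., Vempala, S.S.: Tight bounds for learning polyhedra with a margin. arXiv:2604.14614 (2026)
\bibitem{Pir} Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)
\bibitem{SF} Sherali, H.D., Fraticelli, B.M.P.: Enhancing RLT relaxations via a new class of semidefinite cuts. J. Glob. Optim. 22, 233--261 (2002)
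\bibitem{Vav} Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. 57, 279--311 (1992)
\bibitem{ZGLH} Zhang, B., Gao, Y., Liu, X., Huang, X.: A new global optimization method based on simplex branching for solving a class of non-convex QCQP problems. arXiv:2312.16216 (2023)
\bibitem{Zhao} Zhao, R.: The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986 (2026)
\end{thebibliography}

\end{document}
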